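\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xx}{\mathbf{x}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{A majorizing measure formula for the posterior variance and Bayesian sample size determination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the posterior variance when the data follow a distribution that need not belong to the model. Under an exponential moment condition on the log-likelihood ratios we bound its expectation from above and from below by one deterministic functional of majorizing measure type. The bounds hold for every prior, every sample size and every dimension. They differ only by a constant inside the functional, which cannot be moved outside in general. For log-concave priors and a strongly concave expected log-likelihood we deduce that the posterior variance agrees, up to dimension-free factors, with that of a posterior built from noise-free data. This holds on average and with high probability, and yields a non-asymptotic phase transition for the success rate of a sample size determination. We also find the sample size that is needed to reach a precision $\eps$ on average under every prior. It is governed by $w(\eps)^2/\eps^4$, where $w(\eps)$ is the Gaussian width of the model at resolution $\eps$. Poisson and normally distributed data serve as examples.
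\end{abstract}

\section{Introduction}
\label{sec:introduction}

Whoever plans an experiment has to decide how much data to collect before seeing any of it. Bayesian sample size determination (SSD) usually ties this decision to the precision of the posterior. A model $p(x|\theta)$ with $\theta\in\Theta$, a prior $\pi$ and data $\xx_n=(x_1,\ldots,x_n)$ give the posterior
\begin{align*}
\pi_n(\dd\theta)\propto \exp\Big(\sum_{i=1}^n \ell_\theta(x_i)\Big)\,\pi(\dd\theta)\,,\qquad \ell_\theta(x)=\log p(x|\theta)\,,
\end{align*}
and one would like its variance $u_n^2$ to satisfy
\begin{align}
\label{eq:goal}
u_n^2<\eps^2
\end{align}
for a given $\eps>0$. Since $u_n^2$ is random, a common criterion replaces it by its mean under the prior predictive \cite{Wang2002,Clarke2006}. Martin and Elster \cite{Martin2019} added a multiple of the standard deviation to this mean. They also stressed that the success of a plan is decided under the true sampling distribution and not under the prior predictive. Assuming a Bernstein--von Mises limit in $L^2$, they showed that the success rate undergoes a phase transition as $\eps\to0$.

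This leaves a basic question open. How large is $u_n^2$ under the true distribution when no such limit is at hand? The model may be wrong, the prior may be irregular or more informative than the data, and the dimension may exceed $n$. In this article we answer the question up to constants.

Let the $x_i$ be independent with law $P$, and write $Pf=\int f\,\dd P$. We measure distances in $\Theta$ by the standard deviation of the log-likelihood ratio,
\begin{align*}
d^2(\theta,\theta')=\Var_{x\sim P}\big(\ell_\theta(x)-\ell_{\theta'}(x)\big)\,,
\end{align*}
and define the variance of a probability measure $\rho$ on $\Theta$, the posterior variance and its expectation by
\begin{align*}
v(\rho)=\frac12\iint d^2\,\dd\rho\,\dd\rho\,,\qquad u_n^2=v(\pi_n)\,,\qquad V_n=\EE_{\xx_n\sim P^n}[u_n^2]\,.
\end{align*}
If $d$ is comparable to a Euclidean distance, $u_n^2$ is comparable to the trace of the posterior covariance. For a single parameter this is the quantity studied in \cite{Martin2019}. In general, any $L$-Lipschitz parameter of interest has posterior variance at most $L^2u_n^2$.

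Our formula for $V_n$ involves only $d$ and the \emph{noise-free posterior}
\begin{align*}
\nu_n(\dd\theta)\propto e^{nP\ell_\theta}\,\pi(\dd\theta)\,,
\end{align*}
in which the log-likelihood is replaced by its expectation. For a probability measure $\mu$ on $\Theta$ and $t,a>0$ put
\begin{align}
\Phi_\mu(t)&=-\int\log\Big(\int e^{-t\,d^2(\theta,\theta')}\mu(\dd\theta')\Big)\mu(\dd\theta)\,,\qquad
\Gamma_t(\mu)=\sum_{j\ge0}2^j\,\Phi_\mu(4^{-j}t)\,,\label{eq:Gamma}\\
\Psi_n(a)&=\sup_\mu\big\{a\,\Gamma_n(\mu)-\KL(\mu\|\nu_n)\big\}\,,\notag
\end{align}
where $\KL$ is the Kullback--Leibler divergence. Roughly, $\Phi_\mu(t)$ is the logarithm of the number of balls of radius $t^{-1/2}$ over which $\mu$ is spread. Our main result, Theorem \ref{thm:main}, states that
\begin{align}
\label{eq:intro}
\Psi_n(1/C)\;\le\; n\,V_n\;\le\;\Psi_n(C)
\end{align}
for \emph{every} prior and \emph{every} $n$, where $C$ depends only on an exponential moment of the log-likelihood ratios. No smoothness, prior mass, entropy or testing condition is needed, and the posterior need not be consistent.

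We are not aware of earlier matching bounds for a general model and prior. Contraction theorems \cite{Ghosal2000,Kleijn2006} control the distance of the posterior to the true or best fitting parameter. This distance contains a bias and bounds $u_n$ only from above. Lower bounds on the spread are known for particular families, such as conjugate Gaussian priors \cite{Knapik2011} and sieve priors \cite{Rousseau2020}. For analytic models of fixed dimension Watanabe \cite{Watanabe2010} found the limit of a closely related quantity and linked it to the gap between training and generalization error. Lemma \ref{lem:cavity} below is a finite sample relation of this kind.

We build on recent results for Gaussian processes. There, integration by parts relates the expected variance of a Gibbs measure to the free energy, see \cite[Lemma 2]{Chu2025}. Liu \cite{Liu2026} extended Talagrand's majorizing measure theorem \cite{Talagrand1987} to entropic optimal transport, which governs this free energy, see also \cite{Chu2026,Integrated2026}. Our $\Gamma_t$ is a dyadic variant of Liu's functional, and $\Phi_\mu$ appears already in \cite{Haussler1997}. What we add is the passage from Gaussian processes to log-likelihoods, and the consequences for SSD. Universality results such as those of \cite{Zou2026} also compare posteriors with Gaussian ones. Our comparison gives up a constant in the noise level, and in return it has no error term at all.

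The remainder is arranged as follows. Section \ref{sec:examples} shows what the results say for Poisson and normally distributed data. Section \ref{sec:formula} proves \eqref{eq:intro}. In Section \ref{sec:logconcave} we show that for log-concave priors the formula reduces to the variance of $\nu_n$, and we bound the success rate of \eqref{eq:goal} from both sides. Section \ref{sec:small} determines the sample size that suffices for all priors.

\section{SSD based on the noise-free posterior}
\label{sec:examples}

A simple way to plan for a presumed $P$ is to choose $n$ such that
\begin{align}
\label{eq:criterion}
v(\nu_n)<\eps^2\,.
\end{align}
This needs no simulated datasets. Replacing data by their expectation is familiar from particle physics \cite{Cowan2011}, where it is justified by asymptotic normality. We use two examples to see when \eqref{eq:criterion} is reliable without such a limit. The required assumptions are checked in Remark \ref{rem:examples}. We write $\asymp$ for equality up to constant factors.

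\subsection{One parameter: Poisson distributed data}
\label{subsec:Poisson}

Consider the Poisson model with rate $e^\theta$ and $\theta\in[\theta_-,\theta_+]$. Let $P$ be any law on the non-negative integers with mean $\bar x$, variance $\sigma^2>0$ and finite exponential moments. It might, for instance, describe resampling from an overdispersed dataset such as the football scores in \cite{Martin2019}. Then
\begin{align*}
u_n^2=\sigma^2\,\Var_{\theta\sim\pi_n}(\theta)\,,\qquad \nu_n(\dd\theta)\propto e^{n(\bar x\theta-e^\theta)}\,\pi(\dd\theta)\,.
\end{align*}
A truncated gamma prior on the rate has a log-concave density in $\theta$. Theorem \ref{thm:logconcave} therefore gives $V_n\asymp v(\nu_n)$, uniformly in $n$ and in both hyperparameters. This covers the range where the prior dominates, the range where the data dominate, and any conflict between the two.

Now let $\pi$ put mass $1/2$ on each of $\theta_-$ and $\theta_+$, and suppose that both fit equally well, as in the example of Berk \cite{Berk1966}. Then $\nu_n=\pi$ for all $n$, so that \eqref{eq:criterion} has no solution for small $\eps$. Put $\delta=d(\theta_-,\theta_+)$. Every $\mu$ on the two points satisfies $\Phi_\mu(t)\le\min(\log2,t\delta^2)$, and by \eqref{eq:separated} below this is attained up to a factor $3$ for $\mu=\pi$. Hence $\Psi_n(a)\asymp\sqrt n$ and $V_n\asymp n^{-1/2}$. Here \eqref{eq:criterion} fails, while \eqref{eq:intro} shows that $V_n<\eps^2$ is reached at a sample size of order $\eps^{-4}$.

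\subsection{Many parameters: normally distributed data}
\label{subsec:normal}

Let $x=(t,y)$, where $t$ is uniform on $[0,1]$ and $y\sim\mathcal N(f(t),1)$ given $t$. The model replaces $f$ by $f_\theta=\sum_{j\le q}\theta_je_j$ for orthonormal functions $e_j$. We take the uniform prior on the box $\Theta=\prod_{j\le q}[-\tau_j,\tau_j]$ and suppose that $f$ and all $f_\theta$ are bounded in absolute value by $B$. The dimension $q$ may be far larger than $n$.

With $f_j=\int fe_j$, the measure $\nu_n$ is the product of the laws $\mathcal N(f_j,1/n)$ truncated to $[-\tau_j,\tau_j]$. The variance of a log-concave density on the line is comparable to the inverse square of its maximum. Theorem \ref{thm:logconcave} thus yields
\begin{align*}
V_n\asymp\sum_{j\le q}\min\Big\{\tau_j^2,\ \frac1n,\ \frac{1}{n^2(|f_j|-\tau_j)_+^2}\Big\}
\end{align*}
for every such $f$, with constants that depend only on $B$.

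Take for instance the Haar basis, $q\ge n$ and $\tau_j=j^{-\alpha-1/2}$ with $\alpha>0$. If $f$ belongs to the model, we find the familiar rate $n^{-2\alpha/(1+2\alpha)}$. If instead $|f_j|=2j^{-\beta-1/2}$ with $0<\beta<\alpha$, we find
\begin{align*}
V_n\asymp n^{-2\alpha/(1+\alpha+\beta)}\,.
\end{align*}
A truth that is rougher than the prior allows therefore makes \eqref{eq:goal} \emph{easier} to achieve.

\section{A formula for the expected posterior variance}
\label{sec:formula}

We begin with the general setting. The sample space and $\Theta$ are standard Borel spaces, and $\xi_\theta=\ell_\theta-P\ell_\theta$ denotes the centered log-likelihood. Thus $d(\theta,\theta')$ is the $L^2(P)$ distance between $\xi_\theta$ and $\xi_{\theta'}$.

\begin{assumption}
\label{ass:moments}
The model and $P$ have the following properties.
\begin{enumerate}
\item \emph{Square integrable log-likelihood}: The map $(x,\theta)\mapsto\ell_\theta(x)$ is finite and measurable, $\ell_\theta\in L^2(P)$ for all $\theta$, and $\sup_\theta P\ell_\theta<\infty$.
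\item \emph{Exponential moments}: There is an $M\ge2$ such that
\begin{align*}
Pe^{2(\xi_\theta-\xi_{\theta'})}\le1+M\,d^2(\theta,\theta')\qquad\text{for all }\theta,\theta'\in\Theta\,.
\end{align*}
\end{enumerate}
\end{assumption}

Nothing is required of the prior. Put $h=\xi_\theta-\xi_{\theta'}$. Since $e^{2h}\le1+2h+2h^2e^{2|h|}$, point 2 holds as soon as
\begin{align}
\label{eq:sufficient}
P(h^2e^{2|h|})\le\tfrac M2\,Ph^2\,.
\end{align}
In particular, it holds for bounded log-likelihood ratios. Conversely, exchanging $\theta$ and $\theta'$ in point 2 gives $P\cosh(2h)-1\le Md^2$. From the power series of $\cosh$ and $e^s-1-s\le2(\cosh s-1)$ we obtain
\begin{align}
\label{eq:moments}
Ph^4\le\tfrac32Md^2\,,\qquad d^2\le\tfrac32M\,,\qquad \log Pe^{\lambda h}\le\tfrac M2\lambda^2d^2\quad\text{for }|\lambda|\le2\,.
\end{align}
Assumption \ref{ass:moments} is in force from now on.

For a probability measure $\rho$ and a function $g$ on $\Theta$ we write $\rho(g)=\int g\,\dd\rho$, and $\rho^g$ for the probability measure proportional to $e^g\rho$. We will often use the Gibbs variational principle
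\begin{align}
\label{eq:Gibbs}
\mu(g)\le\KL(\mu\|\rho)+\log\rho(e^g)\,,
\end{align}
which is an equality for $\mu=\rho^g$. By convexity of $\beta\mapsto\log\rho(e^{\beta g})$ we also have
\begin{align}
\label{eq:convex}
\rho(g)\le\log\rho(e^g)\le\rho^g(g)\le\log\rho(e^{2g})-\log\rho(e^g)\,.
\end{align}
With $S_N(\theta)=\sum_{i\le N}\xi_\theta(x_i)$ the posterior is $\pi_n=\nu_n^{S_n}$. For any probability measure $\nu$, Jensen's inequality and \eqref{eq:moments} give $\EE\,\nu(e^{2(S_N-\nu(S_N))})<\infty$. Together with \eqref{eq:convex} this shows that the tilted measures below exist and that the expectations involving them are finite.

The function $\Phi_\mu$ is increasing and concave, with $0\le\Phi_\mu(t)\le2t\,v(\mu)$. Therefore $\Gamma_t$ is finite and increasing in $t$, and for $0<s\le1$
\begin{align}
\label{eq:scaling}
\Gamma_{st}\ge s\,\Gamma_t\,,\qquad\Gamma_{4t}\ge2\,\Gamma_t\,,\qquad\Psi_n(sa)\le s\,\Psi_n(a)\,.
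\end{align}
If $\mu$ is uniform on $m$ points with mutual distances at least $\delta$, then
\begin{align}
\label{eq:separated}
\Phi_\mu(t)\ge\tfrac13\min(\log m,\,t\delta^2)\,.
\end{align}
Indeed, $\Phi_\mu(t)\ge\phi(t\delta^2)$ with $\phi(s)=-\log\big(\frac1m+(1-\frac1m)e^{-s}\big)$. This function is increasing and concave, $\phi(0)=0$, and $\phi(\log m)=\log\frac{m^2}{2m-1}\ge\frac13\log m$.

Our first lemma shows that a single observation detects the variance of an arbitrary measure.

\begin{lemma}[Effect of one observation]
\label{lem:one}
Every probability measure $\rho$ on $\Theta$ satisfies
\begin{align*}
P\log\rho(e^{\xi})\ge\frac{v(\rho)}{25M}\qquad\text{and}\qquad P\log\rho(e^{2\xi})\le2M\,v(\rho)\,.
\end{align*}
\end{lemma}

\begin{proof}
Since $P\rho(\xi)=0$, we may replace $\xi_\theta$ by $\eta_\theta=\xi_\theta-\rho(\xi)$. By Jensen's inequality,
\begin{align*}
P\log\rho(e^{2\eta})\le\log\iint Pe^{2(\xi_\theta-\xi_{\theta'})}\rho(\dd\theta)\rho(\dd\theta')\le2M\,v(\rho)\,.
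\end{align*}
For the lower bound note that $P\rho(\eta^2)=v(\rho)$, and that $P\rho(\eta^4)\le3Mv(\rho)$ by Jensen's inequality and \eqref{eq:moments}. With $K=\sqrt{6M}$ it follows that $P\rho(\eta^21_{|\eta|\le K})\ge v(\rho)/2$. Now $\rho(\eta)=0$, and $e^s-1-s\ge s^2/(2+|s|)$ for all real $s$. Hence
\begin{align*}
\rho(e^\eta)\ge1+U\,,\qquad U=\frac{\rho(\eta^21_{|\eta|\le K})}{2+K}\le K\,.
\end{align*}
Using $\log(1+U)\ge U/(1+K)$ we get the lower bound $v(\rho)/(2(1+K)(2+K))$. For $M\ge2$ the denominator is at most $25M$.
\end{proof}

The next lemma replaces Gaussian integration by parts. We add the noise of one further observation while keeping $\nu_n$ fixed.

\begin{lemma}
\label{lem:cavity}
Let $N=n+1$, $F=\EE\log\nu_n(e^{S_N})$ and $G=\EE\,\nu_n^{S_N}(S_N)$. Then $F\le G$ and
\begin{align*}
\frac{NV_n}{25M}\le G\le2M\,NV_n\,.
\end{align*}
\end{lemma}

\begin{proof}
The first claim is contained in \eqref{eq:convex}. The measure $\nu_n^{S_N}$ is symmetric in $x_1,\ldots,x_N$ and equals $\pi_n^{\xi(x_N)}$. Thus $G=N\,\EE\big[\pi_n^{\xi(x_N)}(\xi(x_N))\big]$. Condition on $\xx_n$ and apply \eqref{eq:convex} and Lemma \ref{lem:one} with $\rho=\pi_n$.
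\end{proof}

We bound $G$ from above by chaining with information costs, a technique from \cite{Audibert2007,Asadi2018,Zhou2022}. The event $A$ in the following lemma will only be needed in Section \ref{sec:logconcave}.

\begin{lemma}[Chaining]
\label{lem:chaining}
Let $\nu$ be a probability measure on $\Theta$, let $N\ge1$ and $\rho=\nu^{S_N}$. Let $A$ be an event determined by $\xx_N$ with $\PP(A)=e^{-y}>0$, and put
\begin{align*}
\mu=\EE[\rho\,|A]\,,\qquad G_A=\EE[\rho(S_N)-\nu(S_N)\,|A]\,,\qquad R=\iint d^2\,\dd\mu\,\dd\nu\,.
\end{align*}
Then, for every integer $J\ge0$,
\begin{align*}
\EE[\KL(\rho\|\nu)\,|A]\le G_A\le14M\,\Gamma_N(\mu)-\KL(\mu\|\nu)+2^{J+2}y+2^{1-J}MNR\,.
\end{align*}
\end{lemma}

\begin{proof}
Draw $\xx$ from $P^N$ conditioned on $A$, and then $\vartheta$ from $\rho$, so that $\vartheta\sim\mu$. Expectations and mutual informations $I(\cdot\,;\cdot)$ in this proof refer to this law. By \eqref{eq:Gibbs} and \eqref{eq:convex} we have $\KL(\rho\|\nu)\le\rho(S_N)-\nu(S_N)$, so that
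\begin{align}
\label{eq:information}
I(\xx;\vartheta)+\KL(\mu\|\nu)=\EE\,\KL(\rho\|\nu)\le G_A<\infty\,.
\end{align}
This is the first inequality.

Let $(\alpha,\alpha')$ be a random pair in $\Theta^2$ with $I(\xx;\alpha,\alpha')<\infty$. The law of $(\xx,\alpha,\alpha')$ has divergence $I(\xx;\alpha,\alpha')+y$ from the product of $P^N$ and the law of $(\alpha,\alpha')$. Applying \eqref{eq:Gibbs} to these two measures and using \eqref{eq:moments}, we get for $0<\lambda\le2$
\begin{align}
\label{eq:link}
\lambda\,\EE[S_N(\alpha)-S_N(\alpha')]\le I(\xx;\alpha,\alpha')+y+\tfrac M2N\lambda^2\,\EE\,d^2(\alpha,\alpha')\,.
\end{align}

Put $t_j=4^{-j}N$ and $\Phi_j=\Phi_\mu(t_j)$. Given $(\xx,\vartheta)$, draw $\vartheta_0,\ldots,\vartheta_J$ independently, with $\vartheta_j$ from the measure $K_j$ proportional to $e^{-t_jd^2(\vartheta,\cdot)}\mu$. By \eqref{eq:Gamma},
\begin{align*}
\EE\,\KL(K_j\|\mu)+t_j\,\EE\,d^2(\vartheta,\vartheta_j)=\Phi_j\,,
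\end{align*}
so each of the two terms is at most $\Phi_j$. Note that $\Phi_{j+1}\le\Phi_j$. Data processing and the triangle inequality then give $I(\xx;\vartheta_j)\le\Phi_j$ and
\begin{align*}
I(\xx;\vartheta_j,\vartheta_{j+1})\le2\Phi_j\,,\qquad t_j\,\EE\,d^2(\vartheta_j,\vartheta_{j+1})\le10\,\Phi_j\,.
\end{align*}
Finally, let $\vartheta'\sim\nu$ be independent of everything else. Then $\EE\,d^2(\vartheta_J,\vartheta')\le2\Phi_J/t_J+2R$. We apply \eqref{eq:link} with $\lambda=2$, $\lambda=2^{-j}$ and $\lambda=2^{-J}$, respectively, and find
\begin{align*}
2\,\EE[S_N(\vartheta)-S_N(\vartheta_0)]&\le I(\xx;\vartheta)+y+2M\Phi_0\,,\\
\EE[S_N(\vartheta_j)-S_N(\vartheta_{j+1})]&\le2^j\big((2+5M)\Phi_j+y\big)\qquad\text{for }j<J\,,\\
\EE[S_N(\vartheta_J)-S_N(\vartheta')]&\le2^J\big((1+M)\Phi_J+y\big)+2^{-J}MNR\,.
\end{align*}
Summing along the chain and using $4+12M\le14M$ gives
\begin{align*}
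2G_A\le I(\xx;\vartheta)+14M\,\Gamma_N(\mu)+2^{J+2}y+2^{1-J}MNR\,.
\end{align*}
By \eqref{eq:information} we have $I(\xx;\vartheta)\le G_A-\KL(\mu\|\nu)$, and the claim follows.
\end{proof}

For the lower bound we pass through Gaussian noise. Let $z:\Theta\to\RR^q$ be bounded and measurable, and let $Z$ be standard normal in $\RR^q$. Define
\begin{align*}
\GG^z_t(\nu)=\EE\log\nu\big(e^{\sqrt t\,\langle Z,z\rangle}\big)\,.
\end{align*}
As a function of $\sqrt t$ this is convex and non-negative and vanishes at $0$. It is therefore increasing. We write $\Gamma^z_t$ for \eqref{eq:Gamma} with $|z(\theta)-z(\theta')|$ in place of $d$. For $\vartheta\sim\mu$ independent of $Z$, let $\mmse_\mu(t)$ be the minimal mean squared error for estimating $z(\vartheta)$ from $\sqrt t\,z(\vartheta)+Z$.

\begin{lemma}[Gaussian noise]
\label{lem:Gauss}
For all probability measures $\mu,\nu$ on $\Theta$ and all $t>0$,
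\begin{gather}
\frac12\int_0^t\mmse_\mu(s)\,\dd s\le\GG^z_t(\nu)+\KL(\mu\|\nu)\,,\label{eq:Gauss1}\\
\Gamma^z_t(\mu)\le10\sqrt t\int_0^{\sqrt t}\mmse_\mu(s^2)\,\dd s\le40\big(\GG^z_t(\nu)+\KL(\mu\|\nu)\big)\,.\label{eq:Gauss2}
\end{gather}
\end{lemma}

Up to constants, the inequality between the outer terms of \eqref{eq:Gauss2} follows from \cite[Theorem 2]{Liu2026}. Appendix \ref{app:Gauss} gives a short proof of the lemma that adapts an interpolation of Zadik \cite{Zadik2026}.

\begin{lemma}[Comparison with Gaussian noise]
\label{lem:comparison}
If $|z(\theta)-z(\theta')|\le d(\theta,\theta')$ for all $\theta,\theta'$, then for all $n\ge1$
\begin{align*}
\GG^z_{n/(50M)}(\nu_n)\le4M\,nV_n\,.
\end{align*}
\end{lemma}

\begin{proof}
Put $b^2=1/(50M)$, so that $b^2d^2\le1$ by \eqref{eq:moments}. For every $\rho$, centering $z$ and applying Jensen's inequality and Lemma \ref{lem:one} gives
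\begin{align}
\label{eq:swap}
\EE\log\rho(e^{b\langle Z,z\rangle})\le\log\iint e^{b^2d^2/2}\,\dd\rho\,\dd\rho\le2b^2v(\rho)\le P\log\rho(e^\xi)\,.
\end{align}
Let $N$ and $F$ be as in Lemma \ref{lem:cavity}. Following Lindeberg's method, we replace the summands $\xi(x_i)$ in $F$ one at a time by independent copies of $b\langle Z,z\rangle$. If $g$ is the current summand and $H$ is the sum of the other $N-1$, then
\begin{align*}
\log\nu_n(e^{H+g})=\log\nu_n(e^H)+\log\nu_n^H(e^g)\,.
\end{align*}
Since $H$ is independent of $g$, inequality \eqref{eq:swap} with $\rho=\nu_n^H$ shows that no replacement increases the expectation. Thus $\GG^z_{b^2n}(\nu_n)\le\GG^z_{b^2N}(\nu_n)\le F\le2MNV_n\le4MnV_n$.
\end{proof}

We can now prove our main result.

\begin{theorem}[Expected posterior variance for any prior]
\label{thm:main}
Let Assumption \ref{ass:moments} hold and put $C_M=8000M^2$. For every prior $\pi$ and every $n\ge1$,
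\begin{align*}
\Psi_n(1/C_M)\le n\,\EE_{\xx_n\sim P^n}[u_n^2]\le\Psi_n(C_M)\,.
\end{align*}
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:chaining} with $\nu=\nu_n$, $N=n+1$ and the sure event, and let $J\to\infty$. Here $G_A=G$, because $\EE\,\nu_n(S_N)=0$. As $\Gamma_{n+1}\le2\Gamma_n$, we obtain $G\le\Psi_n(28M)$. Lemma \ref{lem:cavity} and \eqref{eq:scaling} give
\begin{align*}
nV_n\le25M\,\Psi_n(28M)\le\Psi_n(700M^2)\le\Psi_n(C_M)\,.
\end{align*}
For the lower bound let $z_q(\theta)$ consist of the first $q$ coefficients of $\xi_\theta$ in an orthonormal basis of $L^2(P)$. Then $|z_q(\theta)-z_q(\theta')|$ increases to $d(\theta,\theta')$, and so $\Gamma^{z_q}_t(\mu)$ increases to $\Gamma_t(\mu)$. By Lemma \ref{lem:comparison}, \eqref{eq:Gauss2} and \eqref{eq:scaling}, every $\mu$ satisfies
\begin{align*}
4MnV_n\ge\frac{\Gamma_{n/(50M)}(\mu)}{40}-\KL(\mu\|\nu_n)\ge\frac{\Gamma_n(\mu)}{2000M}-\KL(\mu\|\nu_n)\,.
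\end{align*}
Take the supremum over $\mu$ and use \eqref{eq:scaling} with $s=1/(4M)$.
\end{proof}

\begin{remark}
\label{rem:inside}
The constant has to stand inside $\Psi_n$, since no function of $(n,d,\nu_n)$ determines $V_n$ up to a factor that depends only on $M$. Let $x=(\omega_1,\ldots,\omega_m)$ have i.i.d.\ bounded entries with mean $0$ and variance $1$, and put $\gamma=\EE e^{\omega_1}$. Take the densities $p(x|0)=1$ and $p(x|j)=e^{\omega_j}/\gamma$, $1\le j\le m$, with respect to $P$. Choose the prior such that $\nu_n(j)/\nu_n(0)=\kappa^{-n}/m$. Then $u_n^2=\sum_{j\ge1}(\pi_n(j)-\pi_n(j)^2)$, and the law of large numbers gives $V_n\to\gamma^n/(\gamma^n+\kappa^n)$ as $m\to\infty$. Two laws of $\omega_1$ with $\gamma_1<\kappa<\gamma_2$ lead to the same $d$ and $\nu_n$ and admit a common $M$. Yet $V_n$ is exponentially small for the first and close to $1$ for the second.
\end{remark}

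The supremum in $\Psi_n$ weighs what the posterior can gain from the noise against the cost of moving away from $\nu_n$. To see this at work, let $\Theta=[-1,1]$ carry the uniform prior, let $d\asymp|\theta-\theta'|$, and let $P\ell_\theta=P\ell_0-|\theta|^r$ have a flat maximum, $r>2$. If $\mu(\theta^2)=\sigma^2$, then $\mmse_\mu(t)\le\min(\sigma^2,1/t)$ for $z=\theta$. So \eqref{eq:Gauss2} bounds $\Gamma_n(\mu)$ by a multiple of $\sqrt n\sigma$, while \eqref{eq:Gibbs} gives $\KL(\mu\|\nu_n)\ge n\sigma^r/2-\log2$. Conversely, let $\mu$ be uniform on $[-\sigma,\sigma]$ with $n^{-1/r}\le\sigma\le1$. Then $\KL(\mu\|\nu_n)\le n\sigma^r$, and the term with $2^j\asymp\sqrt n\sigma$ in \eqref{eq:Gamma} is of order $\sqrt n\sigma$. The best choice is $\sigma\asymp n^{-1/(2r-2)}$, and $V_n\asymp n^{-r/(2r-2)}$ for large $n$. The resulting sample sizes fill the whole range between $\eps^{-2}$ and $\eps^{-4}$.

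\section{Success rates for log-concave priors}
\label{sec:logconcave}

We now show that convexity rules out the effect of Remark \ref{rem:inside} and makes criterion \eqref{eq:criterion} correct up to constants, in every dimension.

\begin{assumption}
\label{ass:convex}
The set $\Theta\subset\RR^q$ is convex, and the following holds.
\begin{enumerate}
\item \emph{Log-concave prior}: $\pi$ has a log-concave Lebesgue density.
\item \emph{Curvature}: $\theta\mapsto P\ell_\theta+\frac12|\theta|^2$ is concave.
\item \emph{Comparable distances}: $|\theta-\theta'|/L\le d(\theta,\theta')\le L|\theta-\theta'|$ for some $L\ge1$.
\end{enumerate}
\end{assumption}

The constant $\frac12$ is a normalization that can be arranged by rescaling $\theta$. Point 2 concerns only the expected log-likelihood. The posterior itself need not be log-concave, and for $q>n$ the observed log-likelihood may be flat in most directions.

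\begin{remark}
\label{rem:examples}
In Section \ref{subsec:Poisson} we have $\xi_\theta-\xi_{\theta'}=(\theta-\theta')(x-\bar x)$. So \eqref{eq:sufficient} holds, and points 2 and 3 hold after rescaling. In Section \ref{subsec:normal} the function $P\ell_\theta+\frac12|\theta|^2$ is affine, and
\begin{align*}
\ell_\theta-\ell_{\theta'}=(f_\theta-f_{\theta'})(t)\,\big(y-f(t)+r(t)\big)\qquad\text{with }|r|\le2B\,.
\end{align*}
Here $y-f(t)$ is standard normal and independent of $t$. This gives point 3 with $L^2=1+4B^2$, and \eqref{eq:sufficient} with an $M$ that depends only on $B$.
\end{remark}

Call a probability measure on $\RR^q$ \emph{$\alpha$-strongly log-concave} if it has a log-concave density with respect to $\mathcal N(0,\mathrm{Id}/\alpha)$. Such a measure $\nu$ has covariance at most $\mathrm{Id}/\alpha$. It also satisfies Talagrand's inequality $W_2^2(\mu,\nu)\le\frac2\alpha\KL(\mu\|\nu)$ for all $\mu$, where $W_2$ is the quadratic Wasserstein distance. See \cite{Bobkov2000} for both facts. Let $z$ denote the coordinate on $\RR^q$ and put $T(\mu)=\tr\Cov_\mu(z)$. For $\alpha=1$ we conclude that
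\begin{align}
\label{eq:transport}
T(\mu)\le\mu\big(|z-\nu(z)|^2\big)\le2T(\nu)+4\,\KL(\mu\|\nu)\,.
\end{align}

\begin{lemma}
\label{lem:iterate}
If $\nu$ is $1$-strongly log-concave with bounded support, then for all $t>0$
\begin{align*}
\tfrac12\log(1+t)\,T(\nu)\le\GG^z_t(\nu)\le4^{8t+1}\,T(\nu)\,.
\end{align*}
\end{lemma}

\begin{proof}
Let $\Sigma_s$ be the conditional covariance of $z\sim\nu$ given $\sqrt sz+Z$. Then $\mmse_\nu'(s)=-\EE\tr\Sigma_s^2$, see \cite{Payaro2009}. The conditional law is $(1+s)$-strongly log-concave, so $\mmse_\nu'(s)\ge-\mmse_\nu(s)/(1+s)$. Hence $\mmse_\nu(s)\ge T(\nu)/(1+s)$, and \eqref{eq:Gauss1} with $\mu=\nu$ gives the lower bound.

For $t\le1/2$, Jensen's inequality, the equality case of \eqref{eq:Gibbs} and \eqref{eq:transport} give
\begin{align}
\label{eq:smallt}
\GG^z_t(\nu)\le\log\nu\big(e^{t|z-\nu(z)|^2/2}\big)\le t\,T(\nu)\,.
\end{align}
To reach larger $t$ we add the noise in small portions. The function $\phi(\beta)=\GG^z_{\beta^2}(\nu)$ is convex and non-negative, so $\beta\phi'(\beta)\le\phi(2\beta)$. Gaussian integration by parts gives $\phi'(\beta)=\beta\,\EE\,T(\nu^{\beta\langle Z,z\rangle})$. For $\beta^2=1/8$ we thus obtain from \eqref{eq:smallt}
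\begin{align}
\label{eq:step}
\EE\,T\big(\nu^{\beta\langle Z,z\rangle}\big)\le4\,T(\nu)\,.
\end{align}
Let $\rho_i=\nu^{\beta\langle Z_1+\ldots+Z_i,z\rangle}$ for independent copies $Z_1,Z_2,\ldots$ of $Z$. Each $\rho_i$ is again $1$-strongly log-concave, so \eqref{eq:smallt} and \eqref{eq:step} apply to it. By induction $\EE\,T(\rho_i)\le4^iT(\nu)$, and therefore
\begin{align*}
\GG^z_{m/8}(\nu)=\sum_{i=0}^{m-1}\EE\,\GG^z_{1/8}(\rho_i)\le\frac18\sum_{i=0}^{m-1}4^i\,T(\nu)\le4^m\,T(\nu)\,.
\end{align*}
Choose $m=\lceil8t\rceil$.
\end{proof}

To bound $u_n^2$ from below with high probability we use the solution of the slicing problem by Klartag and Lehec \cite{Klartag2025}. In its standard form for measures, it provides a universal constant $C_0$ such that every log-concave probability density on $\RR^q$ with covariance $\Sigma$ is bounded by $C_0^q(\det\Sigma)^{-1/2}$. The link between this bound and small ball estimates is well known. We need the following version.

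\begin{lemma}[Small balls]
\label{lem:ball}
Let $\nu$ have a log-concave density, covariance at most $\mathrm{Id}$, and $D=T(\nu)\ge1$. Let $K\ge1$ and $\delta=e^{-8K}/(12C_0)$. Then every closed ball of radius $\delta\sqrt D$ has $\nu$-measure at most $e^{-KD}$.
\end{lemma}

\begin{proof}
For $i\ge0$ let $E_i$ be spanned by the eigenvectors of the covariance with eigenvalues in $(4^{-i-1},4^{-i}]$. Let $q_i=\dim E_i$, and let $T_i\le4^{-i}q_i$ be the sum of these eigenvalues. Call $i$ good if $T_i\ge2^{-i-2}D$. The good $T_i$ sum to at least $D/2$, and each good $i$ has $q_i\ge2^{i-2}D$.

If $|z-z'|^2\le\delta^2D$, then for some good $i$ the projection of $z-z'$ to $E_i$ has squared length at most $2\delta^2T_i\le2\delta^24^{-i}q_i$. The marginal of $\nu$ on $E_i$ is log-concave, so its density is at most $(2^{i+1}C_0)^{q_i}$. A ball of radius $r\sqrt{q_i}$ in $E_i$ has volume at most $(\sqrt{2\pi e}\,r)^{q_i}$. For a fixed center $z'$ the $i$-th event therefore has probability at most $(12C_0\delta)^{q_i}\le e^{-2^{i+1}KD}$. The sum over $i$ is at most $e^{-KD}$.
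\end{proof}

\begin{theorem}[The noise-free posterior predicts the uncertainty]
\label{thm:logconcave}
Let Assumptions \ref{ass:moments} and \ref{ass:convex} hold and put $D_n=n\tr\Cov_{\nu_n}(\theta)$. There is a constant $C$, depending only on $M$ and $L$, such that for all $n\ge1$ and $y>0$
\begin{gather}
D_n/C\le nV_n\le CD_n\,,\label{eq:mean}\\
\PP_{\xx_n\sim P^n}\big(nu_n^2>C(D_n+y)\big)\le e^{-y}\,.\label{eq:uppertail}
\end{gather}
If $D_n\ge1$, then moreover
\begin{align}
\label{eq:lowertail}
\PP_{\xx_n\sim P^n}\big(nu_n^2<D_n/C\big)\le e^{-D_n}\,.
\end{align}
\end{theorem}

\begin{proof}
We use the coordinate $z=\sqrt n\,\theta$. In this coordinate $\nu_n$ is $1$-strongly log-concave and $T(\nu_n)=D_n$. Its support is bounded by \eqref{eq:moments}. Moreover,
\begin{align}
\label{eq:trace}
T(\pi_n)/L^2\le nu_n^2\le L^2\,T(\pi_n)\,.
\end{align}
Given $a>0$, choose the least $i\ge0$ with $2^i\ge40a$. By \eqref{eq:scaling} and \eqref{eq:Gauss2},
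\begin{align*}
a\,\Gamma_n(\mu)\le a\,\Gamma^z_{L^2}(\mu)\le\tfrac1{40}\Gamma^z_{4^iL^2}(\mu)\le\GG^z_{4^iL^2}(\nu_n)+\KL(\mu\|\nu_n)\,.
\end{align*}
Lemma \ref{lem:iterate} thus yields
\begin{align}
\label{eq:PsiD}
\Psi_n(a)\le C(a,L)\,D_n\,,
\end{align}
and Theorem \ref{thm:main} gives the upper bound in \eqref{eq:mean}. Lemma \ref{lem:comparison}, applied to the map $\theta\mapsto\theta/L$, gives $4MnV_n\ge\GG^z_{1/(50ML^2)}(\nu_n)$. So the lower bound also follows from Lemma \ref{lem:iterate}.

Next apply Lemma \ref{lem:chaining} with $\nu=\nu_n$ and $N=n$, so that $\rho=\pi_n$. By \eqref{eq:transport} we have $nR\le L^2(3D_n+4\KL(\mu\|\nu_n))$. Take the least $J$ with $2^J\ge16ML^2$. For every event $A$ of positive probability we obtain, using \eqref{eq:PsiD},
\begin{align*}
\EE[\KL(\pi_n\|\nu_n)\,|A]\le\tfrac12\Psi_n(28M)+D_n+2^{J+2}\log\frac1{\PP(A)}\le C_1\Big(D_n+\log\frac1{\PP(A)}\Big)\,,
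\end{align*}
where $C_1$ depends only on $M$ and $L$. The choice $A=\{\KL(\pi_n\|\nu_n)>C_1(D_n+y)\}$ shows that
\begin{align}
\label{eq:KLtail}
\PP\big(\KL(\pi_n\|\nu_n)>C_1(D_n+y)\big)\le e^{-y}\,.
\end{align}
Together with \eqref{eq:transport} and \eqref{eq:trace} this proves \eqref{eq:uppertail}.

Finally let $D_n\ge1$ and $K=4C_1+2$, and take $\delta$ from Lemma \ref{lem:ball}. Suppose that $T(\pi_n)\le\delta^2D_n/2$. By Markov's inequality, $\pi_n$ gives mass at least $1/2$ to a ball of radius $\delta\sqrt{D_n}$. Applying \eqref{eq:Gibbs} to $KD_n$ times the indicator of this ball, we get
\begin{align*}
\KL(\pi_n\|\nu_n)\ge\tfrac12KD_n-\log2>2C_1D_n\,.
\end{align*}
By \eqref{eq:KLtail} this has probability at most $e^{-D_n}$, and \eqref{eq:trace} gives \eqref{eq:lowertail}.
\end{proof}

Since $D_n\asymp n\,v(\nu_n)$, the number $D_n$ acts as an effective dimension. For $D_n\ge1$ and a constant $C'=C'(M,L)$, the success rate of \eqref{eq:goal} satisfies
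\begin{align*}
\PP(u_n^2<\eps^2)&\ge1-e^{-D_n}&&\text{if }\ \eps^2>C'\,v(\nu_n)\,,\\
\PP(u_n^2<\eps^2)&\le e^{-D_n}&&\text{if }\ \eps^2<v(\nu_n)/C'\,.
\end{align*}
This is a counterpart of the phase transition in \cite{Martin2019}. It locates the threshold only up to a constant factor. On the other hand, it holds at finite $n$, for wrong models and in any dimension, and the posterior may be far from normal.

\section{Behavior for small $\eps$ under the least favorable prior}
\label{sec:small}

Robust Bayesian SSD asks for a sample size that works for a whole class of priors \cite{DasGupta1994,Santis2006}. Since the constant in Theorem \ref{thm:main} does not depend on $\pi$, we can treat the class of all priors. Put $V_n^\ast=\sup_\pi V_n$, and let $n_\eps^\ast$ be the smallest $n\ge1$ with $V_n^\ast<\eps^2$, or $\infty$ if there is none.

For a finite set $S\subset\Theta$ let $w(S)=\EE\max_{\theta\in S}g_\theta$, where $g$ is a centered Gaussian process with $\EE(g_\theta-g_{\theta'})^2=d^2(\theta,\theta')$. Call $S$ a $\delta$-net if every $\theta\in\Theta$ is within distance $\delta$ of $S$. Let $w(\delta)$ be the infimum of $w(S)$ over all finite $\delta$-nets, with $\inf\emptyset=\infty$.

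\begin{theorem}[Sample size for all priors]
\label{thm:robust}
Under Assumption \ref{ass:moments} we have for all $n\ge1$
\begin{align}
\label{eq:robust}
V_n^\ast\asymp\inf_{\delta>0}\Big\{\delta^2+\frac{w(\delta)}{\sqrt n}\Big\}\,,
\end{align}
and for all $\eps>0$
\begin{align*}
\frac{w(C\eps)^2}{(C\eps)^4}\le n_\eps^\ast\le1+\frac{w(\eps/C)^2}{(\eps/C)^4}\,.
\end{align*}
All constants depend only on $M$.
\end{theorem}

\begin{proof}
Let $S$ be a finite $\delta$-net, let $s(\theta)\in S$ be a measurable choice of a nearest point, and let $z=z_q$ be as in the proof of Theorem \ref{thm:main}. For every $\mu$,
\begin{align*}
\GG^z_n(\mu)\le\sqrt n\,\EE\max_{\theta\in S}\langle Z,z(\theta)\rangle+\EE\log\mu\big(e^{\sqrt n\langle Z,z-z\circ s\rangle}\big)\le\sqrt n\,w(S)+\frac{n\delta^2}2\,,
\end{align*}
by the Sudakov--Fernique inequality and Jensen's inequality. Using \eqref{eq:Gauss2} with $\nu=\mu$ and letting $q$ grow, we see that $\Gamma_n(\mu)$ is at most $40$ times the right hand side. Theorem \ref{thm:main} now gives the upper bound in \eqref{eq:robust}.

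For the lower bound take any $Q>nV_n^\ast$ and define $\delta$ by $n\delta^2=4C_MQ$. Let $S$ be a finite set with mutual distances larger than $\delta$, and let $\mu$ be uniform on $S$. The prior proportional to $e^{-nP\ell_\theta}\mu(\dd\theta)$ has $\nu_n=\mu$. Theorem \ref{thm:main} and \eqref{eq:separated} give
\begin{align*}
\min(\log|S|,\,4C_MQ)\le3\,\Gamma_n(\mu)\le3C_MQ\,,
\end{align*}
so that $\log|S|\le3C_MQ$. We may therefore take $S$ of maximal size, and then it is a $\delta$-net. Apply Lemma \ref{lem:comparison} to the orthogonal projection $z(\theta)$ of $\xi_\theta$ onto the span of $\{\xi_s:s\in S\}$. It gives
\begin{align*}
\sqrt{n/(50M)}\;w(S)-\log|S|\le\GG^z_{n/(50M)}(\mu)\le4MQ\,.
\end{align*}
Hence $n\delta^2+\sqrt n\,w(\delta)$ is at most a constant times $Q$, which proves \eqref{eq:robust}.

Let $C_2$ be the constant in \eqref{eq:robust} and $C=2\sqrt{C_2}$. If $V_n^\ast<\eps^2$, then some $\delta<C\eps$ has $w(\delta)\le(C\eps)^2\sqrt n$. As $w(\delta)$ is non-increasing in $\delta$, the lower bound on $n_\eps^\ast$ follows. If $\delta=\eps/C$ and $n\ge w(\delta)^2/\delta^4$, then $V_n^\ast\le2C_2\delta^2<\eps^2$, which is the upper bound.
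\end{proof}

If $(\Theta,d)$ is bi-Lipschitz to the unit ball of $\RR^q$, then $n_\eps^\ast\asymp q/\eps^4$ for small $\eps$. So the exponent found for the two point prior in Section \ref{subsec:Poisson} is the worst possible one in finite dimension. If the logarithm of the $\delta$-covering number is of order $\delta^{-\gamma}$, the inequalities of Dudley and Sudakov give $w(\delta)\asymp1$ for $\gamma<2$ and $w(\delta)\asymp\delta^{1-\gamma/2}$ for $\gamma>2$. As $\eps\to0$ we thus have
\begin{align*}
n_\eps^\ast\asymp\eps^{-4}\quad\text{for }\gamma<2\,,\qquad n_\eps^\ast\asymp\eps^{-2-\gamma}\quad\text{for }\gamma>2\,.
\end{align*}

\begin{remark}
Every posterior is itself a prior. Suppose we sample in blocks of size $m=n^\ast_{\eps/\sqrt2}<\infty$ until \eqref{eq:goal} holds. By Markov's inequality each block ends the experiment with conditional probability at least $1/2$. So \eqref{eq:goal} is reached almost surely, for every prior, after at most $2m$ observations on average.
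\end{remark}

\section{Conclusions}

We determined the expected posterior variance under the true sampling distribution from two deterministic objects, the distance $d$ and the noise-free posterior. The formula holds for every prior and sample size, and its constant cannot in general be placed outside the functional.

For planning an experiment this has two consequences. With a log-concave prior and a strongly concave expected log-likelihood, the variance of the noise-free posterior predicts the order of the uncertainty that will be reported, even in high dimension and under a wrong model. Without convexity this shortcut can fail, and protection against all priors costs of order $w(\eps)^2/\eps^4$ observations, up to a constant factor in $\eps$.

The results describe orders of magnitude, and our constants are too large for numerical use. The lower bounds concern the variance of the whole parameter, so for a single component in the presence of nuisance parameters we obtain upper bounds only. Assumption \ref{ass:moments} also forces $\Theta$ to be bounded in the distance $d$. Whether these two restrictions can be lifted remains open.

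\begin{thebibliography}{99}

\bibitem{Wang2002} F.~Wang and A.~E. Gelfand, ``A simulation-based approach to Bayesian sample size determination for performance under a given model and for separating models,'' \emph{Statist. Sci.}, vol.~17, 2002.

\bibitem{Clarke2006} B.~Clarke and A.~Yuan, ``Closed form expressions for Bayesian sample size,'' \emph{Ann. Statist.}, vol.~34, 2006.

\bibitem{Martin2019} J.~Martin and C.~Elster, ``The variation of the posterior variance and Bayesian sample size determination,'' arXiv:1907.12795, 2019.

\bibitem{Ghosal2000} S.~Ghosal, J.~K. Ghosh, and A.~W. van der Vaart, ``Convergence rates of posterior distributions,'' \emph{Ann. Statist.}, vol.~28, 2000.

\bibitem{Kleijn2006} B.~J.~K. Kleijn and A.~W. van der Vaart, ``Misspecification in infinite-dimensional Bayesian statistics,'' \emph{Ann. Statist.}, vol.~34, 2006.

\bibitem{Knapik2011} B.~T. Knapik, A.~W. van der Vaart, and J.~H. van Zanten, ``Bayesian inverse problems with Gaussian priors,'' \emph{Ann. Statist.}, vol.~39, 2011.

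\bibitem{Rousseau2020} J.~Rousseau and B.~Szab\'o, ``Asymptotic frequentist coverage properties of Bayesian credible sets for sieve priors,'' \emph{Ann. Statist.}, vol.~48, 2020.

\bibitem{Watanabe2010} S.~Watanabe, ``Equations of states in singular statistical estimation,'' \emph{Neural Networks}, vol.~23, 2010.

\bibitem{Chu2025} Y.~Chu and M.~Raginsky, ``Talagrand meets Talagrand: upper and lower bounds on expected soft maxima of Gaussian processes with finite index sets,'' arXiv:2502.06709, 2025.

\bibitem{Liu2026} J.~Liu, ``Two-sided bounds for entropic optimal transport via a rate-distortion integral,'' arXiv:2604.14061, 2026.

\bibitem{Talagrand1987} M.~Talagrand, ``Regularity of Gaussian processes,'' \emph{Acta Math.}, vol.~159, 1987.

\bibitem{Chu2026} Y.~Chu and M.~Raginsky, ``Upper and lower bounds on expected soft maxima of Gaussian processes,'' arXiv:2606.22611, 2026.

\bibitem{Integrated2026} ``Integrated minimum mean-square error and entropic optimal transport,'' preprint, arXiv:2612.49174.

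\bibitem{Haussler1997} D.~Haussler and M.~Opper, ``Mutual information, metric entropy and cumulative relative entropy risk,'' \emph{Ann. Statist.}, vol.~25, 1997.

\bibitem{Zou2026} W.~Zou and G.~Reeves, ``Gaussian comparison theorems for high-dimensional posterior inference,'' arXiv:2609.15791, 2026.

\bibitem{Cowan2011} G.~Cowan, K.~Cranmer, E.~Gross, and O.~Vitells, ``Asymptotic formulae for likelihood-based tests of new physics,'' \emph{Eur. Phys. J. C}, vol.~71, 2011.

\bibitem{Berk1966} R.~H. Berk, ``Limiting behavior of posterior distributions when the model is incorrect,'' \emph{Ann. Math. Statist.}, vol.~37, 1966.

\bibitem{Audibert2007} J.-Y. Audibert and O.~Bousquet, ``Combining PAC-Bayesian and generic chaining bounds,'' \emph{J. Mach. Learn. Res.}, vol.~8, 2007.

\bibitem{Asadi2018} A.~R. Asadi, E.~Abbe, and S.~Verd\'u, ``Chaining mutual information and tightening generalization bounds,'' in \emph{Advances in Neural Information Processing Systems}, 2018.

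\bibitem{Zhou2022} R.~Zhou, C.~Tian, and T.~Liu, ``Stochastic chaining and strengthened information-theoretic generalization bounds,'' in \emph{IEEE International Symposium on Information Theory}, 2022.

\bibitem{Zadik2026} I.~Zadik, ``A Bayesian proof and interpretation of Talagrand's majorizing measure theorem,'' arXiv:2605.30321, 2026.

\bibitem{Bobkov2000} S.~G. Bobkov and M.~Ledoux, ``From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities,'' \emph{Geom. Funct. Anal.}, vol.~10, 2000.

\bibitem{Payaro2009} M.~Payar\'o and D.~P. Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' \emph{IEEE Trans. Inform. Theory}, vol.~55, 2009.

\bibitem{Klartag2025} B.~Klartag and J.~Lehec, ``Affirmative resolution of Bourgain's slicing problem using Guan's bound,'' \emph{Geom. Funct. Anal.}, vol.~35, 2025.

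\bibitem{DasGupta1994} A.~DasGupta and S.~Mukhopadhyay, ``Uniform and subuniform posterior robustness: the sample size problem,'' \emph{J. Statist. Plann. Inference}, vol.~40, 1994.

\bibitem{Santis2006} F.~De Santis, ``Sample size determination for robust Bayesian analysis,'' \emph{J. Amer. Statist. Assoc.}, vol.~101, 2006.

\bibitem{Guo2005} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inform. Theory}, vol.~51, 2005.

\bibitem{Liptser2001} R.~S. Liptser and A.~N. Shiryaev, \emph{Statistics of Random Processes I}, 2nd ed. Springer, 2001.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:Gauss}}
\label{app:Gauss}

Passing to image measures under $z$ does not increase $\KL(\mu\|\nu)$ and changes nothing else. So let $\mu$ and $\nu$ live on a bounded subset of $\RR^q$, with the Euclidean distance, and let $\zeta\sim\mu$ be independent of $Z$. Put $H=\GG^z_t(\nu)+\KL(\mu\|\nu)$, which we may assume to be finite, and $\beta=\sqrt t$. By \cite{Guo2005},
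\begin{align*}
I(t):=I(\zeta;\sqrt t\,\zeta+Z)=\frac12\int_0^t\mmse_\mu(s)\,\dd s\,.
\end{align*}
Since $\mmse_\mu$ is non-increasing, $t\,\mmse_\mu(t)\le2I(t)$.

\emph{Proof of \eqref{eq:Gauss1}.} Let $Y_s=s\zeta+B_s$ for an independent standard Brownian motion $B$. Let $\mu_s$ be the conditional law of $\zeta$ given $(Y_r)_{r\le s}$, which depends only on $Y_s$, and let $m_s$ be its mean. By the innovation theorem \cite[Chapter 7]{Liptser2001}, $W_s=Y_s-\int_0^sm_r\,\dd r$ is a standard Brownian motion in the filtration of $Y$. From \eqref{eq:Gibbs} we get
\begin{align*}
\GG^z_t(\nu)=\EE\log\nu(e^{\langle W_t,z\rangle})\ge\EE\langle W_t,\zeta\rangle-\EE\,\KL(\mu_t\|\nu)\,.
\end{align*}
Here $\EE\langle W_t,\zeta\rangle=\int_0^t\EE\langle\zeta-m_s,\zeta\rangle\,\dd s=2I(t)$ and $\EE\,\KL(\mu_t\|\nu)=I(t)+\KL(\mu\|\nu)$. Thus $I(t)\le H$.

\emph{Proof of the first inequality in \eqref{eq:Gauss2}.} Let $\zeta'$ be a conditionally independent copy of $\zeta$ given $\sqrt s\,\zeta+Z$. Apply \eqref{eq:Gibbs} to the law of $\zeta'$ given $\zeta$, with reference measure $\mu$. This gives
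\begin{align*}
\Phi_\mu(s)\le s\,\EE|\zeta-\zeta'|^2+I(\zeta;\zeta')\le2s\,\mmse_\mu(s)+I(s)\le5I(s)\,.
\end{align*}
The sum of $2^j$ over all $j\ge0$ with $2^j\le\beta/s$ is at most $2\beta/s$. Hence
\begin{align*}
\Gamma^z_t(\mu)\le5\sum_{j\ge0}2^j\int_0^{2^{-j}\beta}s\,\mmse_\mu(s^2)\,\dd s\le10\beta\int_0^\beta\mmse_\mu(s^2)\,\dd s\,.
\end{align*}

\emph{Proof of the second inequality in \eqref{eq:Gauss2}.} We use a positive temperature version of the interpolation in \cite{Zadik2026},
\begin{align*}
\psi(s)=\EE\log\int\exp\Big(\beta\langle Z,z-\zeta\rangle-\frac{\beta s}2|z-\zeta|^2\Big)\nu(\dd z)\,,\qquad0\le s\le\beta\,.
\end{align*}
Then $\psi(0)=\GG^z_t(\nu)$. Up to terms that do not involve $z$, the exponent equals $\beta\langle s\zeta+Z,z\rangle-\beta s|z|^2/2$. The corresponding tilt $\rho_s$ of $\nu$ therefore depends only on $s\zeta+Z$, so its mean is an estimator of $\zeta$. It follows that
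\begin{align*}
-\psi'(s)=\frac\beta2\,\EE\,\rho_s(|z-\zeta|^2)\ge\frac\beta2\,\mmse_\mu(s^2)\,.
\end{align*}
Let $\varphi$ be the density of $Z$, and let $Y=\beta\zeta+Z$. Let $p_\mu$ and $p_\nu$ be the densities of $\beta z+Z$ for $z\sim\mu$ and $z\sim\nu$. At $s=\beta$ the integrand equals $\varphi(Y-\beta z)/\varphi(Y-\beta\zeta)$. So, by data processing,
\begin{align*}
-\psi(\beta)=\EE\log\frac{\varphi(Y-\beta\zeta)}{p_\nu(Y)}=I(t)+\KL(p_\mu\|p_\nu)\le I(t)+\KL(\mu\|\nu)\,.
\end{align*}
Integrating the bound on $\psi'$ and using $I(t)\le H$, we arrive at
\begin{align*}
\frac\beta2\int_0^\beta\mmse_\mu(s^2)\,\dd s\le\psi(0)-\psi(\beta)\le H+I(t)\le2H\,,
\end{align*}
which is the claim. \qed

\end{document}
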